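# Testability of Monotonicity of Mean Potential Outcomes in a Continuous Treatment with Discrete Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for monotonicity of the average dose-response function rely on convergence rates of first-step estimators, a requirement usually attributed to the dimension of the covariates. We ask which violations of monotonicity can be detected without such conditions when the covariate takes only finitely many values. With no covariate, all of them can. With one balanced binary covariate and only a positivity condition, none can: no test has power above its size against any alternative, at any sample size. For bounded outcomes, we determine the undetectable alternatives exactly, for every finite covariate distribution and under each of three overlap conditions. We give a test that controls size in finite samples and is consistent against all remaining alternatives. Finally, under two-sided overlap and with at least two strata, if the stratum-specific curves have total variation at most $V$ under the null, the minimax separation rate for regular alternatives is $n^{-1/2}+(V/n^2)^{1/3}$.

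## 1 Introduction

A number of recent papers test hypotheses about the average dose-response function (ADF) of a continuous treatment under unconfoundedness. Westling (2022) and Hudson et al. (2023) test whether it is flat, and Huang, Linton and Zhang (2022) test parametric specifications. Hsu, Huber, Lee and Liu (2022; HHLL hereafter) test whether it is monotone. They express monotonicity as countably many inequalities between integrals of the ADF and estimate these by double debiased machine learning (DML). Their size guarantee requires the product of two first-step errors to be $o_p(n^{-1/2})$. When the covariate is a single dummy, such a condition looks like a technicality that a better test might avoid.

In this paper, we ask what can be tested when the covariate is discrete, overlap holds, and nothing is assumed about a first step. We attach a lower and an upper envelope to the observed distribution. If a nondecreasing function fits between them, the power of every test is at most its size. Otherwise one fixed test, valid in finite samples, rejects with probability tending to one.

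Under positivity alone, a violation is detectable only if one stratum holds a strict majority and its curve falls by more than the other strata could offset. With a known lower bound on the treatment density, the envelopes have a closed form. With known bounds on both sides, they solve a mixture problem that contains the partition problem as a special case. We also find the exact separation rate when the variation of the stratum-specific curves is bounded.

Our paper is related to the literature on impossible inference. Kraft (1955) links testability to the convex hull of the null, and Bertanha and Moreira (2020) develop this principle in econometrics. Shah and Peters (2020) show that conditional independence, which implies a flat ADF, is untestable given a continuous covariate. That result does not extend to finitely many strata, where permuting within strata gives an exact test. Robins and Ritov (1997) show that functionals like the HHLL moments cannot be estimated uniformly well without smoothness, with our dose in the role of their continuous covariate. This does not settle our question either, since the same obstacle is present without covariates, where monotonicity is testable. To our knowledge, neither the impossibility with finitely many strata nor its exact extent has been established before.

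We borrow several devices. Independent randomization on very fine cells is used in the papers just cited and in Barber (2020). The trimmed means in one of our formulas are those of Horowitz and Manski (1995). Our rate lower bound is a sparse version of the joint perturbation of two nuisance functions in Robins et al. (2009), analyzed by the second moment method (Ingster and Suslina, 2003). Estimating a first-step error by a U-statistic follows Robins and van der Vaart (2006) and Liu, Mukherjee and Robins (2020).

Section 2 defines the envelopes. Section 3 gives the test and the main theorem, and Section 4 works out an example. Section 5 derives the rate under bounded variation. Section 6 treats conditional monotonicity, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Testable Content of Monotonicity

We observe $n$ independent copies of $(Y,T,X)$, where $Y\in[0,1]$, $T\in[0,1]$ and $X\in\{1,\dots,J\}$. Let $\pi_x=P(X=x)>0$, let $p(t,x)$ be the density of $T$ given $X=x$, and let $\gamma(t,x)=E[Y\mid T=t,X=x]$. The ADF is identified as
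$$
\mu(t)=\sum_{x}\pi_x\gamma(t,x).
$$
Every such law arises from an unconfounded model: take $Y(t)$ to be the conditional quantile function of $Y$ at $(t,X)$, evaluated at an independent uniform variable. We therefore work with observed laws. The null hypothesis is
$$
H_0:\ \mu \text{ equals a nondecreasing function almost everywhere.}
$$

As in HHLL, let $\mathcal L$ consist of the triples $\ell=(t_1,t_2,q^{-1})$ with integer $q\ge2$, $t_1>t_2$ and $qt_1,qt_2\in\{0,\dots,q-1\}$. Write $I_j=[t_j,t_j+q^{-1}]$. By Lebesgue's differentiation theorem, $H_0$ is equivalent to
$$
\nu(\ell)=\int_{I_2}\mu(t)\,dt-\int_{I_1}\mu(t)\,dt\le0\quad\text{for all }\ell\in\mathcal L. \tag{2.1}
$$

**Assumption 2.1 (Overlap).** One of the following is maintained for almost all $t$ and all $x$, with known constants $0<c<1<C<\infty$:

- (O1) $c\le p(t,x)\le C$;
- (O2) $p(t,x)\ge c$;
- (O3) $p(t,x)>0$.

These correspond to the overlap conditions in Assumption 3.4, Assumption 3.1(iv) and Section 2 of HHLL, respectively. Let $\mathcal P$ be the laws satisfying the maintained condition, and let $\mathcal P_0\subset\mathcal P$ be those satisfying $H_0$. We call $P\in\mathcal P$ **undetectable** if
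$$
E_P\phi\le\sup_{P_0\in\mathcal P_0}E_{P_0}\phi\quad\text{for every } n \text{ and every test }\phi\text{ with values in }[0,1]. \tag{2.2}
$$
Otherwise $P$ is detectable. Since (2.2) holds at each $n$, it also constrains tests whose uniform validity is only asymptotic.

Let $\mathcal G$ be the set of vectors $G=(G_1,\dots,G_J)$ of finite measures on $[0,1]$ whose masses $|G_x|$ satisfy the maintained bounds on $p$. We give $\mathcal G$ the weak topology and put
$$
\gamma_x(G)=\frac{1}{|G_x|}\int y\,dG_x(y),\qquad \Gamma(G)=\sum_x\pi_x\gamma_x(G).
$$
A law $P$ defines an element of $\mathcal G$ at each dose $t$ and on each interval $I$:
$$
G_x(t)=p(t,x)\,P(Y\in\cdot\mid T=t,X=x),\qquad G(I)=\frac1{|I|}\int_IG(t)\,dt .
$$
Thus $\mu(t)=\Gamma(G(t))$. The vector $G(I)$ is estimable by sample frequencies. However, $\Gamma$ is not linear, and $\Gamma(G(I))$ need not lie in the range of $\mu$ on $I$. This is Simpson's paradox, with the position of the dose inside $I$ as the omitted variable. The envelopes measure its extent.

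**Under (O1)**, a *splitting* of $G$ consists of probabilities $w^\theta$ and vectors $H^\theta\in\mathcal G$, indexed by $\theta\in\{c,C\}^J$, such that $|H^\theta_x|=\theta_x$ and $\sum_\theta w^\theta H^\theta=G$. Define
$$
L(G)=\min_{\text{splittings of }G}\ \max_\theta\ \Gamma(H^\theta). \tag{2.3}
$$

**Under (O2)**, let $\lambda_x=|G_x|/c$. Let $\underline\gamma_x$ and $\overline\gamma_x$ be the smallest and largest means of a probability measure $F$ with $cF\le G_x$. They are the means of the lowest and highest parts of $G_x$ of mass $c$. Define
$$
L(G)=\max_{S\subseteq\{1,\dots,J\}}\ \frac{\sum_{x\in S}\lambda_x\pi_x\gamma_x(G)+\sum_{x\notin S}\pi_x\underline\gamma_x}{1+\sum_{x\in S}(\lambda_x-1)}. \tag{2.4}
$$

**Under (O3)**, define
$$
L(G)=\max_x\ \pi_x\gamma_x(G). \tag{2.5}
$$

In each case let $U(G)=1-L(G^*)$, where $G^*$ is the image of $G$ under $y\mapsto1-y$. We abbreviate $L(t)=L(G(t))$ and $L(I)=L(G(I))$, and likewise for $U$. For signed measures, $\|\cdot\|$ denotes the total variation norm.

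**Lemma 2.1.** Under each of (O1)–(O3), the following hold.

(a) If $\mu\le m$ almost everywhere on $I$, then $L(I)\le m$. If $\mu\ge m$ almost everywhere on $I$, then $U(I)\ge m$. Moreover, $0\le L\le\Gamma\le U\le1$.

(b) Fix $\pi$ and $\eta>0$. On $\{(G,m):L(G)\le m\le U(G)\}$ there are finitely many Borel maps $(G,m)\mapsto(w^k,H^k)$, with $(w^k)_k$ a probability vector and $H^k\in\mathcal G$, such that for all $k,x$ and some constant $K$,
$$
\Gamma(H^k)=m,\qquad \Big\|\sum_kw^kH^k_x-G_x\Big\|\le\eta,\qquad |H^k_x|\le K(1+|G_x|).
$$
If $G$ is supported on $\{0,1\}$, so is every $H^k$ with $w^k>0$.

(c) As functions of $(G,\pi)$, $L$ is lower semicontinuous and $U$ is upper semicontinuous.

In part (b), every component has $\Gamma(H^k)$ exactly equal to $m$. Equality on average would produce an oscillating ADF, which the null excludes.

## 3 Monotonicity Test without a First Step

Under $H_0$, some number $m$ separates the values of $\mu$ on $I_2$ from those on $I_1$. Lemma 2.1(a) therefore gives
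$$
L(I_2)\le U(I_1)\quad\text{for all }\ell\in\mathcal L. \tag{3.1}
$$
We test (3.1) in place of (2.1). Fix $\alpha\in(0,1)$ and put $e_q=\{\log(4Jq^3/\alpha)/(2n)\}^{1/2}$.

**Step 1.** (Confidence sets) Let $\hat\pi_x$ be the sample share of stratum $x$. For a grid interval $I$ of length $q^{-1}$, let $\hat S_x(I,y)$ be the sample frequency of $\{X=x,T\in I,Y\le y\}$. Let $\mathcal C(I)$ contain all pairs $(G,\pi)$, with $G\in\mathcal G$ and $\pi$ a positive probability vector, such that for all $x$ and $y\in[0,1]$,
$$
|\pi_x-\hat\pi_x|\le e_q,\qquad \big|q^{-1}\pi_xG_x([0,y])-\hat S_x(I,y)\big|\le e_q .
$$

**Step 2.** (Envelopes) Put $\hat L(I)=\inf_{\mathcal C(I)}L$ and $\hat U(I)=\sup_{\mathcal C(I)}U$, with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. The decision rule is
$$
\text{reject }H_0\text{ if }\hat L(I_2)>\hat U(I_1)\text{ for some }\ell\in\mathcal L\text{ with }q\le n. \tag{3.2}
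$$

**Theorem 3.1.** Let Assumption 2.1 hold.

(a) For every $n$, the test (3.2) has size at most $\alpha$ over $\mathcal P_0$.

(b) For $P\in\mathcal P$, the following are equivalent:

- (i) $P$ is undetectable;
- (ii) $P$ satisfies (3.1);
- (iii) $L(s)\le U(t)$ for almost every pair $s<t$.

(c) Against every detectable $P$, the power of (3.2) tends to one.

The null laws used in the proof have the same $\pi$ as $P$, so knowing the covariate distribution does not help.

**Corollary 3.1.** Under (O3), $P$ is detectable if and only if, for some stratum $x$,
$$
\gamma(s,x)-\gamma(t,x)>\frac{1-\pi_x}{\pi_x}
$$
on a set of pairs $s<t$ of positive measure. In particular, if $\max_x\pi_x\le1/2$, then $P$ is undetectable.

To see this, note from (2.5) that $L(s)>U(t)$ means $\pi_x\gamma(s,x)+\pi_{x'}\{1-\gamma(t,x')\}>1$ for some $x,x'$. For $x\ne x'$ the left side is at most one, and for $x=x'$ this is the stated inequality.

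Assuming smoothness without a quantitative bound does not remove the problem.

**Corollary 3.2.** Suppose $P$ is undetectable and $Y$ is binary. Then (2.2) remains true when the supremum is restricted to null laws with binary $Y$ for which all $p(\cdot,x)$ and $\gamma(\cdot,x)$ are polynomials.

Hence any test that is consistent against one such $P$ has size tending to one over these smooth nulls. This includes the HHLL test whenever it is consistent at $P$. It does not conflict with their Theorem 3.1, which concerns a fixed law.

## 4 An Example

Let $T$ be uniform and independent of $X$, and let $Y$ be binary with
$$
\gamma(t,x)=\tfrac12+d\left(\tfrac12-t\right),\qquad 0<d\le1. \tag{4.1}
$$
For instance, an employment probability falls linearly by $d$ over the range of training hours. The covariate is irrelevant, but the analyst knows only Assumption 2.1.

**Proposition 4.1.**

(a) Under (O2) with two equally likely strata, (4.1) is undetectable if and only if $d\le1-c$.

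(b) Under (O1) with $c=1-\varepsilon$ and $C=1+\varepsilon$, (4.1) is detectable when $d>\varepsilon$. If some set of strata has probability exactly $1/2$, it is undetectable for all $d\le\varepsilon$. If no such set exists, it is detectable at $d=\varepsilon$.

At $c=0.025$, the trimming level in the simulations of HHLL, part (a) says that the probability must fall by more than 97.5 percentage points to be detectable. Part (b) shows that undetectable alternatives remain under arbitrarily tight overlap. It also shows that a decline can be detectable with three equally likely strata and undetectable with two or four.

Deciding undetectability at $d=\varepsilon$ is the partition problem, which is NP-complete (Karp, 1972). So no easily evaluated formula for (2.3) should be expected. By contrast, (2.4) is the root of a monotone piecewise linear equation; see (A.1).

## 5 DML Monotonicity Test under Bounded Variation

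We now ask how much quantitative regularity restores testability.

**Assumption 5.1.** Condition (O1) holds, and $\pi_x\ge\underline\pi>0$ for all $x$, with $\underline\pi$ known.

Within this model, let $\mathcal P_0(V)$ be the null laws for which each $\gamma(\cdot,x)$ has total variation at most $V\ge1$. The density $p$ is restricted only by overlap. The regular alternatives $\mathcal P_1(\rho)$ are the laws with $\sup_\ell\nu(\ell)\ge\rho$ for which each $p(\cdot,x)$ and $\gamma(\cdot,x)$ has total variation at most one. Put
$$
r_n=n^{-1/2}+(V/n^2)^{1/3}.
$$

Our test uses the HHLL moments and adds an estimate of the first-step error to the critical value. Write $g=\pi_xp$, $f_1=g\gamma$ and $f_0=g(1-\gamma)$. We view $f=(f_0,f_1)$ as an element of the Hilbert space with $\|f\|_2^2=\sum_{y,x}\int f_y(t,x)^2dt$. Split the sample into two halves.

**Step 1.** (First step) On the first half, compute the shares $\hat\pi_x$ and the histogram estimates $\tilde f_1,\tilde f_0$ on $N=\lceil\sqrt n\rceil$ equal dose cells, using weights $Y_i$ and $1-Y_i$. Let $\hat g$ be $\tilde f_0+\tilde f_1$ clipped to $[c\underline\pi,C]$. Set $\hat f_1=\min(\tilde f_1,\hat g)$, $\hat f_0=\hat g-\hat f_1$ and $\hat\gamma=\hat f_1/\hat g$.

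**Step 2.** (Moments) Let $\mathbb P_2$ denote the average over the second half, and let $\omega_\ell=1_{I_2}-1_{I_1}$. Put
$$
\hat\nu(\ell)=\sum_x\hat\pi_x\int\omega_\ell(t)\hat\gamma(t,x)\,dt+\mathbb P_2\left[\hat\pi_X\,\omega_\ell(T)\frac{Y-\hat\gamma(T,X)}{\hat g(T,X)}\right].
$$

**Step 3.** (First-step error) Let $M$ be the least multiple of $N$ with $M\ge(nV)^{2/3}$, and divide $[0,1]$ into $M$ equal fine cells. Let $\Phi_i(t,x)$ equal $M(1-Y_i,Y_i)$ if $x=X_i$ and $t$ is in the fine cell of $T_i$, and zero otherwise. Let $\hat D$ be the average of $\langle\Phi_i-\hat f,\Phi_j-\hat f\rangle$ over pairs $i\ne j$ in the second half. The decision rule is
$$
\text{reject }H_0\text{ if }\ \sup_{\ell\in\mathcal L}\hat\nu(\ell)>A\{\max(\hat D,0)+r_n\}. \tag{5.1}
$$

**Theorem 5.1.** Let Assumption 5.1 hold, and let $\alpha,\beta\in(0,1)$. There is a constant $A$ depending only on $(J,c,C,\underline\pi,\alpha)$, and there are constants $A',a>0$ depending also on $\beta$, such that the following hold for all $n\ge4$ and $V\ge1$.

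(a) The test (5.1) has size at most $\alpha$ over $\mathcal P_0(V)$.

(b) Its power is at least $1-\beta$ on $\mathcal P_1(A'r_n)$. If $V=o(n^2)$, it is consistent against every fixed alternative in the model.

(c) If $J\ge2$, every test of size at most $\alpha$ over $\mathcal P_0(V)$ has power at most $\alpha+\beta$ at the design (4.1) with $d=4\rho$, where $\rho=a\min(r_n,1)$. This design belongs to $\mathcal P_1(\rho)$.

Thus, with at least two strata, the root-$n$ separation rate is attainable if and only if $V=O(\sqrt n)$. The separation rate tends to zero if and only if $V=o(n^2)$.

## 6 Monotonicity Conditional on Covariates

HHLL also consider the hypothesis that every $\gamma(\cdot,x)$ is nondecreasing. With discrete covariates it behaves quite differently.

When $J=1$, each of (2.3)–(2.5) gives $L=U=\Gamma$. For (2.3), this is because the mean of $G$ is a weighted average of the means of its components. For (2.4), take $S=\{1\}$. By Theorem 3.1, every violation is then detectable.

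Running (3.2) within each stratum at level $\alpha/J$ therefore gives a test of conditional monotonicity that is valid in finite samples and consistent against all alternatives, under positivity alone. The conditional null prevents each curve from oscillating. The unconditional null permits oscillations that cancel across strata.

## 7 Conclusion

Uniformly valid and consistent tests of ADF monotonicity need quantitative conditions on the nuisance functions even with one binary covariate. We have determined exactly which alternatives remain detectable under overlap alone, and how a bound on variation changes the separation rate. Our tests use conservative constants, since their purpose is to show that these boundaries are attained. We have not studied their numerical performance, and the characterization covers bounded outcomes and finitely many strata only.

# APPENDIX

## A Proof of Lemma 2.1

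Statements about $U$ follow by reflection. The inequality $L\ge0$ is immediate, and $L\le\Gamma$ follows by applying the argument for (a) to a constant family $G(t)$. Write $\mathrm{Ber}(r)$ for the Bernoulli law with mean $r$.

**Case (O1).** Every $G$ has a trivial splitting. Take $w$ to be the product law on $\{c,C\}^J$ with means $|G_x|$, and take $H^\theta_x=\theta_xG_x/|G_x|$. Then $\Gamma(H^\theta)=\Gamma(G)$ for all $\theta$. Splittings range over a compact metrizable space, their constraints are closed, and $\Gamma$ is continuous in $(H,\pi)$. Hence the minimum in (2.3) is attained and (c) holds.

For (a), let $(w^\theta(t),H^\theta(t))$ be the trivial splitting of $G(t)$. Define $w^\theta$ and $w^\theta H^\theta$ as the averages over $I$ of $w^\theta(t)$ and $w^\theta(t)H^\theta(t)$. Place components of zero weight at $y=0$. This is a splitting of $G(I)$. Since $\Gamma$ is affine on vectors with fixed masses, $\Gamma(H^\theta)\le m$.

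For (b), call $\theta$ *maximal* if $w^\theta>0$ and $\Gamma(H^\theta)=L(G)$. Choose an optimal splitting with the fewest maximal indices. By optimality there is at least one, say $\theta$.

Suppose that $w^{\theta'}>0$ and $\Gamma(H^{\theta'})<L(G)$ for some $\theta'$. Then $\gamma_x(H^\theta)>\gamma_x(H^{\theta'})$ for some $x$. Let $F$ and $F'$ be the normalizations of $H_x^\theta$ and $H_x^{\theta'}$. For small $\delta>0$, add $\delta(F'-F)/w^\theta$ to $H^\theta_x$ and add $\delta(F-F')/w^{\theta'}$ to $H_x^{\theta'}$. The result is an optimal splitting with fewer maximal indices, a contradiction. So every component of positive weight has $\Gamma(H^\theta)=L(G)$.

Now replace each $H^\theta_x$ by $(1-s)H^\theta_x+s\theta_xG_x/|G_x|$, with $0\le s\le1$. This remains a splitting because $\sum_\theta w^\theta\theta_x=|G_x|$. Its components of positive weight have the common value $(1-s)L(G)+s\Gamma(G)$. Together with reflection, this reaches every $m\in[L(G),U(G)]$. For zero weights, use $H_x^\theta=\theta_x\mathrm{Ber}(m)$.

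The set of triples $(G,m,\text{splitting})$ with all $\Gamma(H^\theta)=m$ is compact. A continuous surjection between compact metric spaces has a Borel right inverse (Parthasarathy, 1967, Section I.4). Applying this to the projection onto $(G,m)$ proves (b) with zero error. The support claim holds because $w^\theta H^\theta\le G$.

**Case (O2).** Write $\gamma_x=\gamma_x(G)$ and
$$
\begin{aligned}
a_x(m)&=\max\{\pi_x\underline\gamma_x,\ \lambda_x\pi_x\gamma_x-(\lambda_x-1)m\},\\
b_x(m)&=\min\{\pi_x\overline\gamma_x,\ \lambda_x\pi_x\gamma_x-(\lambda_x-1)(m-1+\pi_x)\}.
\end{aligned}
$$
Rearranging (2.4) and its reflection gives
$$
L(G)\le m\iff\sum_xa_x(m)\le m,\qquad m\le U(G)\iff m\le\sum_xb_x(m). \tag{A.1}
$$

For (a), take $G=G(I)$. Let $F_x$ be the average over $I$ of $G_x(t)/|G_x(t)|$, and let $y_x$ be its mean. Then $cF_x\le G_x$, so $y_x\ge\underline\gamma_x$. Also $\sum_x\pi_xy_x\le m$. Multiply the inequality $\pi_x\gamma(t,x)\le\mu(t)\le m$ by $p(t,x)/c-1\ge0$ and average over $I$. This yields
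$$
\pi_x(\lambda_x\gamma_x-y_x)\le(\lambda_x-1)m .
$$
Hence $a_x(m)\le\pi_xy_x$, and (A.1) gives $L(G)\le m$.

For (b), let $L(G)\le m\le U(G)$. The $a_x(m)$ are nonnegative, so (A.1) gives $a_x(m)\le m$. This implies $\pi_x\gamma_x\le m$, and hence $a_x(m)\le\pi_x\gamma_x$. By reflection, $\pi_x\gamma_x\le b_x(m)$. Choose the least $s\in[0,1]$ for which the numbers
$$
\pi_xy_x=(1-s)a_x(m)+sb_x(m)
$$
sum to $m$. Then $\underline\gamma_x\le y_x\le\overline\gamma_x$. Mixing the two extreme trimmed laws gives a probability measure $F_x$ with mean $y_x$ and $cF_x\le G_x$. Put $E_x=G_x-cF_x$, and consider the condition
$$
m-1+\pi_x\le\pi_xy\le m. \tag{A.2}
$$
It holds for $y=y_x$, because $\sum_x\pi_xy_x=m$. If $E_x\ne0$, it also holds for the mean $(\lambda_x\gamma_x-y_x)/(\lambda_x-1)$ of $E_x$, because $a_x(m)\le\pi_xy_x\le b_x(m)$.

Fix $0<\delta<1/J$. Give weight $1-J\delta$ to $H^0=(cF_x)_x$. For each $x$, give weight $\delta$ to a vector $H^x$ with $H^x_x=cF_x+E_x/\delta$. The mean $y$ of this measure satisfies (A.2). We may therefore set all other coordinates of $H^x$, if there are any, equal to
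$$
c\,\mathrm{Ber}\!\left(\frac{m-\pi_xy}{1-\pi_x}\right). \tag{A.3}
$$
Every component has $\Gamma=m$, and each coordinate of the mixture is within $2J\delta$ of $G_x$. All choices are Borel, so a small $\delta$ proves (b).

For (c), use the representation
$$
\underline\gamma_x=\sup_{z\in[0,1]}\Big\{z-c^{-1}\int(z-y)_+\,dG_x(y)\Big\}.
$$
It shows that $\underline\gamma_x$ is lower semicontinuous. All other terms in (2.4) are continuous.

**Case (O3).** Part (c) is immediate. Part (a) holds because $\gamma_x(G(I))$ is a weighted average of values satisfying $\pi_x\gamma(t,x)\le m$. For (b), the condition $L(G)\le m\le U(G)$ says that each $y=\gamma_x(G)$ satisfies (A.2). Give weight $1/J$ to the vector $H^x$ with $H^x_x=JG_x$ and other coordinates as in (A.3), with $\eta$ in place of $c$. $\square$

## B Appendix for Sections 3 and 4

**Proof of Theorem 3.1.**

*Size.* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function has uniform error above $e$ with probability at most $2\exp(-2ne^2)$. Apply it to the variable that equals $Y$ on $\{X=x,T\in I\}$ and $2$ otherwise. Do this for every $x$ and every grid interval of length $q^{-1}$, $q\ge1$. The total failure probability is at most
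$$
\sum_{q\ge1}Jq\cdot\frac{\alpha}{2Jq^3}<\alpha .
$$
The case $q=1$, $y=1$ controls $\hat\pi$. Outside the failure event, every $\mathcal C(I)$ contains $(G(I),\pi)$, and (3.1) precludes rejection under $H_0$.

*If (ii) fails, the test is consistent.* Fix $\ell$ with $L(I_2)>U(I_1)$. By the Glivenko–Cantelli theorem, almost surely any sequence of points chosen from $\mathcal C(I_j)$ converges to $(G(I_j),\pi)$. Lemma 2.1(c) gives $\liminf\hat L(I_2)\ge L(I_2)$ and $\limsup\hat U(I_1)\le U(I_1)$. So the power tends to one. In particular, (i) implies (ii).

*(ii) implies (iii).* Apply Lebesgue's differentiation theorem to a countable dense set of continuous functions of $y$. For almost every $t$, the vectors $G(I)$ on the grid intervals containing $t$ converge weakly to $G(t)$ as $q\to\infty$. For two such points $s<t$, (3.1) and Lemma 2.1(c) give $L(s)\le U(t)$.

*(iii) implies (i).* Let $m(t)=\operatorname{ess\,sup}_{s<t}L(s)$, which is nondecreasing. We have $m\le U$ almost everywhere by Fubini's theorem, and $L\le m$ at every interior Lebesgue point of $L$.

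Fix $n$, a test $\phi$ of size $\alpha_0$, and $\eta>0$. Applying Lemma 2.1(b) to $(G(t),m(t))$ gives measurable $w^k(t)$ and $H^k(t)$. Divide $[0,1]$ into $M$ equal cells and attach independent uniform variables $\xi_1,\dots,\xi_M$ to them. For $t$ in cell $j$, let $H^\xi(t)=H^k(t)$, where $k$ is determined by
$$
\sum_{i<k}w^i(t)\le\xi_j<\sum_{i\le k}w^i(t).
$$
Define the finite measure $R^\xi(dy,dt,x)=\pi_xH_x^\xi(t)(dy)\,dt$. Its mean $\bar R$ does not depend on $M$, and $\|\bar R-P\|\le\eta$.

We next turn $R^\xi$ into a null law. Let $h_x(t)=|H^\xi_x(t)|$ and $Z_x=\int h_x$. Define $p^\xi(\cdot,x)$ as follows.

- If $Z_x\ge1$, use $c+(h_x-c)(1-c)/(Z_x-c)$, with $c=0$ under (O3).
- If $Z_x<1$, use $C-(C-h_x)(C-1)/(C-Z_x)$ under (O1), and $h_x/Z_x$ otherwise.

In each case $p^\xi(\cdot,x)$ integrates to one and satisfies overlap. It lies entirely on one side of $h_x$, so $\int|p^\xi-h_x|=|Z_x-1|$.

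Let $P^\xi$ have stratum probabilities $\pi$, treatment density $p^\xi$, and outcome laws $H_x^\xi(t)/h_x(t)$. Its ADF is $\Gamma(H^\xi(t))=m(t)$, so $P^\xi\in\mathcal P_0$. With $\Delta=\sum_x\pi_x|Z_x-1|=\|P^\xi-R^\xi\|$, expanding the product measure gives
$$
\int\phi\,d(R^\xi)^{\otimes n}\le\alpha_0+(1+\Delta)^n-1. \tag{B.1}
$$

The variable $Z_x$ is a sum of independent cell contributions. Each is bounded by the integral over its cell of the integrable function $K\{1+p(t,x)\}$. Thus $Z_x\le2K$, and $\operatorname{Var}(Z_x)\to0$ as $M\to\infty$. Since $|EZ_x-1|\le\eta$, we obtain $\limsup_ME(1+\Delta)^n\le(1+\eta)^n$.

On the set of samples whose doses lie in distinct cells, independence gives $E(R^\xi)^{\otimes n}=\bar R^{\otimes n}$. The complement has $\bar R^{\otimes n}$-measure tending to zero, because the dose marginal of $\bar R$ is atomless. Since $\phi\ge0$, taking expectations in (B.1) and letting $M\to\infty$ gives
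$$
\int\phi\,d\bar R^{\otimes n}\le\alpha_0+(1+\eta)^n-1 .
$$
Hence $E_P\phi\le\alpha_0+2\{(1+\eta)^n-1\}$. Letting $\eta\to0$ proves (i). This completes (b), and (c) follows from the consistency shown above. $\square$

**Proof of Corollary 3.2.** By the last sentence of Lemma 2.1(b), the laws $P^\xi$ above have binary outcomes. It suffices to approximate each of them in total variation by polynomial null laws.

The Kantorovich polynomial of degree $k$ of a function is the polynomial whose Bernstein coefficients are the averages of that function on $k+1$ equal cells. This operator is linear and preserves bounds, positivity, integrals and monotonicity. It converges in $L^1$ for every integrable function (Lorentz, 1953). Apply it separately to each $p(\cdot,x)$ and each $\gamma(\cdot,x)$ of the null law. Overlap is preserved, and by linearity the ADF remains nondecreasing. The resulting joint densities converge in $L^1$. $\square$

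**Proof of Proposition 4.1.** (a) At a dose where the common mean is $\gamma$, we have $\lambda_x=1/c$ and $\underline\gamma=\{1-(1-\gamma)/c\}_+$. Formula (2.4) becomes
$$
L=\max\Big\{\underline\gamma,\ \frac{\gamma+c\underline\gamma}{2},\ \frac{\gamma}{2-c}\Big\}.
$$
The three terms are continuous and nondecreasing in $\gamma$, and the last is strictly increasing. All equal $1/2$ at $\gamma=1-c/2$. Since $U(t)=1-L(1-t)$, condition (iii) of Theorem 3.1 holds exactly when $L(0)\le1/2$. This is the condition $d\le1-c$.

(b) Here $|G_x(t)|=1$. For any splitting of $G(t)$,
$$
\mu(t)-\sum_\theta w^\theta\Gamma(H^\theta)=\sum_{\theta,x}w^\theta\pi_x(\theta_x-1)\big\{\gamma_x(H^\theta)-\tfrac12\big\}\le\frac\varepsilon2. \tag{B.2}
$$
So $L\ge\mu-\varepsilon/2$ and $U\le\mu+\varepsilon/2$, and (iii) fails if $d>\varepsilon$.

Suppose a set $S$ of strata has probability $1/2$ and $d\le\varepsilon$. Take one component with mass $1+\varepsilon$ on $S$ and $1-\varepsilon$ elsewhere, and a second with the masses reversed. Give each weight $1/2$. Use Bernoulli outcomes with mean $\frac12\pm\{\mu(t)-\frac12\}/\varepsilon$ where the mass is $1\pm\varepsilon$. This splits $G(t)$ into components with $\Gamma=1/2$. Hence $L\le1/2\le U$ everywhere, and (iii) holds.

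Finally, suppose $d=\varepsilon$ and (iii) holds. Semicontinuity gives $L(0)\le U(1)\le1/2$, while $\mu(0)=(1+\varepsilon)/2$. An optimal splitting of $G(0)$ therefore gives equality in (B.2). Every component of positive weight then has $\Gamma(H^\theta)=1/2$ and $\gamma_x(H^\theta)=1\{\theta_x=1+\varepsilon\}$. So the set $\{x:\theta_x=1+\varepsilon\}$ has probability $1/2$. $\square$

## C Appendix for Section 5

Below, $K$ denotes constants depending only on $(J,c,C,\underline\pi)$.

**Proof of Theorem 5.1(a).** Consider any law in the model whose curves $\gamma(\cdot,x)$ have variation at most $V$, and condition on the first half of the sample. Let $f_M$ and $g_M$ be the averages of $f$ and $g$ on fine cells. Put
$$
\gamma_M=f_{M,1}/g_M,\qquad u=f_M-\hat f,\qquad D=\|u\|_2^2 .
$$
The conditional mean of $\hat\nu(\ell)$ satisfies
$$
E\hat\nu(\ell)-\sum_x\hat\pi_x\int\omega_\ell\gamma\,dt=\sum_x\hat\pi_x\int\omega_\ell(\gamma-\hat\gamma)\frac{g-\hat g}{\hat g}\,dt. \tag{C.1}
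$$

On each fine cell, $\gamma_M$ is a weighted average of $\gamma$. Hence $\int|\gamma-\gamma_M|\,dt\le V/M$, and replacing $\gamma$ by $\gamma_M$ on the right of (C.1) costs at most $KV/M$. We may then replace $g$ by $g_M$, except on the at most four cells where $\omega_\ell$ is not constant. These cost at most $K/M$. Moreover,
$$
g_M-\hat g=u_0+u_1,\qquad g_M(\gamma_M-\hat\gamma)=(1-\hat\gamma)u_1-\hat\gamma u_0,
$$
and $g_M,\hat g\ge c\underline\pi$. So (C.1) is at most $K(D+V/M)$ in absolute value, uniformly in $\ell$.

Each $\omega_\ell$ is a difference of two interval indicators, multiplied in $\hat\nu$ by one fixed bounded function. The maximal inequality for bounded VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives $E\sup_\ell|\hat\nu-E\hat\nu|\le Kn^{-1/2}$. Unconditionally, we also have $E\sum_x|\hat\pi_x-\pi_x|\le Kn^{-1/2}$. Therefore
$$
\sup_\ell|\hat\nu(\ell)-\nu(\ell)|\le K(D+V/M)+W,\qquad W\ge0,\quad EW\le Kn^{-1/2}. \tag{C.2}
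$$

Since $E\Phi_i=f_M$, the statistic $\hat D$ is conditionally unbiased for $D$. We have
$$
\langle\Phi_i,u\rangle=Y_iu_1(T_i,X_i)+(1-Y_i)u_0(T_i,X_i),
$$
so $E\langle\Phi_i,u\rangle^2\le CD$. Two observations share a fine cell with probability at most $C/M$, so $E\langle\Phi_i,\Phi_j\rangle^2\le CM$ for $i\neq j$. The Hoeffding decomposition gives $\operatorname{Var}(\hat D)\le K(D/n+M/n^2)$. By Chebyshev's inequality, for every $\delta\in(0,1)$,
$$
P\big(|\hat D-D|>D/2+K\delta^{-1}\sqrt M/n\big)\le\delta. \tag{C.3}
$$

Our choice of $M$ makes both $V/M$ and $\sqrt M/n$ at most $K(V/n^2)^{1/3}$. Combine (C.2), Markov's inequality for $W$, and (C.3) with $\delta=\alpha/2$. For $A$ large enough,
$$
\sup_\ell|\hat\nu(\ell)-\nu(\ell)|\le A\{\max(\hat D,0)+r_n\}
$$
with probability at least $1-\alpha$. Under $H_0$ all $\nu(\ell)\le0$, which proves (a). $\square$

**Proof of Theorem 5.1(b).** The map from $\tilde f$ to $\hat f$ is pointwise Lipschitz and fixes $f$. Also $\hat f$ is constant on fine cells. Hence
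$$
D\le\|f-\hat f\|_2^2\le K\|f-\tilde f\|_2^2 .
$$
On $\mathcal P_1(\rho)$, $f$ is bounded and has bounded variation. The histogram thus has squared bias at most $K/N$ and integrated variance at most $KN/n$, so $ED\le Kn^{-1/2}$. By (C.2) and (C.3), both $\sup_\ell|\hat\nu-\nu|$ and the critical value are $O_p(r_n)$, uniformly in the law, $n$ and $V$. A large $A'$ gives power $1-\beta$.

At an arbitrary fixed alternative, histograms are consistent in $L^2$. So $D\to0$ and $\int|\hat\gamma-\gamma|\,dt\to0$ in probability. Neither (C.1) nor (C.3) uses a bound on variation. By (C.1) and the maximal inequality, $\hat\nu(\ell)\to\nu(\ell)$ in probability. By (C.3), the critical value tends to zero when $V=o(n^2)$. Since some $\nu(\ell)>0$, the test is consistent. $\square$

**Proof of Theorem 5.1(c).** Let $v(t)=2-4t$. The stated alternative has $p=1$, $\gamma=\frac12+\rho v$ and $\nu(\frac12,0,\frac12)=\rho$. It lies in $\mathcal P_1(\rho)$ if $a\le1/4$.

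If $V<\sqrt n$, then $\rho\le2an^{-1/2}$. The $\chi^2$ divergence of its sample law from that of the null law with $p=1$ and $\gamma=1/2$ is at most $(1+16\rho^2)^n-1\le e^{64a^2}-1$. A small $a$ proves the claim.

Now let $V\ge\sqrt n$. Replacing $V$ by $\min(V,n^2)$ shrinks the null and leaves $\rho$ unchanged, so assume $V\le n^2$. Then $\rho\le2a(V/n^2)^{1/3}$. Put $\sigma_1=1-\pi_1$ and $\sigma_x=-\pi_1$ for $x\ne1$, so that $\sum_x\pi_x\sigma_x=0$ and $\underline\pi\le|\sigma_x|\le1$. Set
$$
\kappa=\underline\pi\min\{1-c,\ C-1,\ 1/12\},\qquad s=\rho/\kappa^2,\qquad M=\lceil(nV)^{2/3}\rceil\ge n,
$$
with $a$ small enough that $s\le1$.

Divide $[0,1]$ into $M$ equal cells. Let $\xi_1,\dots,\xi_M$ be independent, equal to $\pm1$ with probability $s/2$ each and to zero otherwise. Let $\Xi(t)$ equal $\xi_j$ on the left half of cell $j$ and $-\xi_j$ on its right half. Define a law with binary outcome by
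$$
p^\xi(t,x)=1+\kappa\,\Xi(t)/\sigma_x,\qquad\gamma^\xi(t,x)=\tfrac12+\kappa\sigma_xv(t)\Xi(t).
$$
Each $p^\xi(\cdot,x)$ integrates to one, (O1) holds, and the ADF is identically $1/2$.

A cell with $\xi_j\ne0$ adds at most $12\kappa\le1$ to the variation of $\gamma^\xi(\cdot,x)$. By Markov's inequality, the law falls outside $\mathcal P_0(V)$ with probability at most $sM/V\le4a/\kappa^2$.

Take densities with respect to the product of counting measure in $y$, Lebesgue measure in $t$ and $\pi$ in $x$. With $z=2y-1$, one observation has density
$$
f^\xi=\frac12+\kappa\Big(\frac1{2\sigma_x}+z\sigma_xv\Big)\Xi+z\kappa^2v\,\Xi^2 .
$$
Its mean over $\xi$ is $\bar f=\frac12+z\rho v\ge\frac14$, which is the density of the alternative.

For an independent copy $\xi'$, let $W_j$ be the integral of $(f^\xi-\bar f)(f^{\xi'}-\bar f)/\bar f$ over observations with dose in cell $j$. The $W_j$ are independent and have mean zero, and
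$$
|W_j|\le K(|\xi_j|+s)(|\xi_j'|+s)/M .
$$
Hence $|nW_j|\le K$ and $EW_j^2\le Ks^2/M^2$. The $\chi^2$ divergence of the mixture of sample laws from the sample law of the alternative therefore satisfies
$$
1+\chi^2=E\Big(1+\sum_jW_j\Big)^n\le\prod_jEe^{nW_j}\le\exp(Kn^2s^2/M)\le\exp(Ka^2).
$$
The power of any test of size at most $\alpha$ is thus at most $\alpha+4a/\kappa^2+(e^{Ka^2}-1)^{1/2}$. For small $a$ this is at most $\alpha+\beta$. $\square$
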